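# Subjects versus scans: the sample complexity of learning the prevalence of a brain connection in heterogeneous Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Brain connectivity; Inverse covariance; Heterogeneity; Repeated scans; Minimax sample complexity

## Abstract

Sparse inverse covariance estimation fits one brain network to a whole group, although its members may have different networks. We determine how many subjects, each scanned $m$ times, are needed to estimate the fraction of individuals who have a given direct connection. We assume that each subject's scans are independent Gaussian vectors with bounded mean and with covariance eigenvalues bounded above and below. We also assume that the inverse covariance entry of interest is either zero or at least $\kappa$ in magnitude. The population is otherwise arbitrary.

For a fixed number of regions, a fixed accuracy and small $\kappa$, the logarithm of the worst-case number of subjects has four regimes. It is $e^{\Theta(1/\kappa)}$ for one scan and $\Theta(\kappa^{-2})$ for two. It is of order $1/\kappa$, up to a factor $\log(1/\kappa)$, for $3\le m\le1/\kappa$. For larger $m$ it is of order $1/(m\kappa^2)$, up to an additive constant. With $p$ regions, the cost grows only by a factor of order $\log p$ if all networks lie in one unknown graph of bounded degree. Without such a graph, $p^{\Omega(1/\kappa)}$ subjects are needed when $p\ge\kappa^{-2}$ and $m\le c\kappa^{-1}\log p$.

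## Introduction

Alzheimer's disease (AD) is associated with changes in the functional connections between brain regions. Huang et al. (2010) studied these changes by sparse inverse covariance estimation (SICE), using one PET scan per subject. They represented a direct connection by a non-zero entry of the inverse covariance (IC) matrix, and compared groups by counting such connections within and between lobes. They also pointed out two limitations. Their models describe groups, whereas subject-level models call for long time series. In addition, their mild cognitive impairment group was heterogeneous, so a single network might not describe it.

These limitations remain central to the field. Jamadar et al. (2021) found little agreement between within-subject metabolic connectivity and across-subject covariance, and Sala et al. (2022) disputed the interpretation. The two notions can certainly differ. If a connection is positive in half of the patients and equally strong but negative in the others, the pooled covariance can show no connection although every patient has one. A clinical statement about a lost connection concerns its *prevalence*, the fraction of individuals who have it.

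One way to estimate a prevalence is to learn every subject's network. Sample-optimal methods exist (Misra et al., 2020). However, deciding on a connection of strength $\kappa$ takes order $\kappa^{-2}$ scans of the same person, which static PET cannot supply.

A second way is to fit a mixture. Finite Gaussian mixtures are identifiable (Teicher, 1963), and some finite mixtures of graphical models can be learned efficiently (Anandkumar et al., 2012). These results require finitely many types of subject. General infinite Gaussian mixtures are not identifiable (Teicher, 1960), and Nguyen and Nguyen (2026) study restrictions under which they are.

The closest quantitative work that we know treats one scalar parameter per subject. Jin (2008) estimates the proportion of non-zero normal means, and Tian et al. (2017) learn a population of binomial parameters from few trials each. Aragam and Tai (2023) find the sample complexity of splitting a Gaussian location mixture with separated supports. In those problems the variance is known or is determined by the parameter. In ours, each subject has an unknown mean and an unknown IC matrix.

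In this paper, we determine the trade-off between subjects and scans for every number of scans, up to constants and one logarithmic factor in the exponents. One, two and three scans turn out to give three different orders of difficulty. We then determine the effect of the number of regions. The results are theoretical, and all proofs are in the appendices.

## Method

### A population model for individual connectivity

Suppose that $p\ge2$ regions are modeled and that the pair of interest is $(1,2)$. A subject is described by $\theta=(\mu,\Theta)$, where $\mu$ is a mean vector and $\Theta=\Sigma^{-1}$ is an IC matrix. Fix $K\ge4$.

**Definitions:** A subject is *admissible* if
$$\max_j|\mu_j|\le K,\qquad K^{-1}I\preceq\Theta\preceq KI,\qquad \Theta_{12}=0\ \text{ or }\ |\Theta_{12}|\ge\kappa. \tag{1}$$
The last requirement is the *gap condition*. A *population* is any probability distribution $\pi$ on admissible subjects. Put $h(\theta)=1$ if $\Theta_{12}\ne0$ and $h(\theta)=0$ otherwise. The *prevalence* is $\rho=\int h\,d\pi$.

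A study draws $n$ subjects independently from $\pi$. For each subject it records $m$ independent scans $X^1,\dots,X^m\sim N(\mu,\Sigma)$. We write $N_m=N_m(p,\kappa,\varepsilon)$ for the least $n$ at which some estimator satisfies $P(|\hat\rho-\rho|\le\varepsilon)\ge3/4$ for every population. The estimator may use $K$ and $\kappa$.

The expected number of arcs in a lobe is a sum of prevalences. It is the subject-level counterpart of the counts compared by Huang et al. (2010).

### A filtering property of Gaussian densities for prevalence estimation

Let $\varphi$ be a Gaussian density on $\mathbb R^q$ with mean $\tilde\mu$ and IC matrix $\tilde\Theta$. For a complex vector $v$, put
$$\zeta=-\tfrac12v^T\tilde\Theta v,\qquad \ell(x)=v^T\tilde\Theta(x-\tilde\mu),\qquad \partial_v=\textstyle\sum_jv_j\partial_j .$$

**Filtering property:** For a polynomial $\chi(z)=\sum_jc_jz^j$, let $T=\sum_jc_j\frac{j!}{(2j)!}\partial_v^{2j}$. Then
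$$T\varphi=\varphi\sum_{r\ge0}\chi^{(r)}(\zeta)\frac{\ell^{2r}}{(2r)!}. \tag{2}$$

To verify this, compare coefficients of $z^{2j}$ in $\varphi(x+zv)=\varphi(x)\exp(-z\ell+z^2\zeta)$, multiply by $c_jj!$, and sum over $j$. The series resembles the one that Tikhonov (1935) used for the heat equation.

The operator $T$ does not depend on the subject. If $\chi$ is close to $h(\theta)$ near $\zeta$, then $T$ approximately keeps the subjects who have the connection and removes the others. We use it in three cases.

| Case | Gaussian vector | $v$ | $\zeta$ |
|---|---|---|---|
| 1 | $X^1$ | $e_1-ie_2$ | $\frac12(\Theta_{22}-\Theta_{11})+i\Theta_{12}$ |
| 2 | $(X^1,X^2)$ | $\frac1{\sqrt2}\big(i(e_1+e_2),\,e_1-e_2\big)$ | $\Theta_{12}$ |
| 3 | $\big(\frac{X^1-X^2}{\sqrt2},\frac{X^1+X^2-2X^3}{\sqrt6}\big)$ | as in Case 2 | $\Theta_{12}$ |

In Cases 2 and 3, $\tilde\Theta=\Theta\oplus\Theta$. In Case 3, $\tilde\mu=0$.

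**Discussion:** The table explains what each additional scan provides.

- With one scan, $\zeta$ is complex. The polynomial must change value across a long, narrow channel, which takes degree exponential in $1/\kappa$.
- With two scans, $\zeta$ is real. However, every term of (2) must be controlled, because the unknown mean enters $\ell$.
- With three scans, the mean is eliminated and $\ell(0)=0$. Only boundedly many terms of (2) then matter.

The lower bounds show that these differences belong to the problem and are not artifacts of this estimator.

## Results

### Trade-off between subjects and scans

**Theorem 1.** *Fix $p\ge2$, $K\ge4$ and $0<\varepsilon<1/2$. There are positive constants $c,C,\kappa_0$, depending only on these quantities, such that the following hold for $0<\kappa\le\kappa_0$.*

*(a) With one scan,*
$$e^{c/\kappa}\le\log N_1\le e^{C/\kappa}.$$

*(b) With two scans,*
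$$c\kappa^{-2}\le\log N_2\le C\kappa^{-2}.$$

*(c) For $3\le m\le1/\kappa$,*
$$c\kappa^{-1}\le\log N_m\le C\kappa^{-1}\log(1/\kappa).$$

*(d) For $m\ge1/\kappa$,*
$$\frac{c}{m\kappa^2}-C\le\log N_m\le\frac{C}{m\kappa^2}+C.$$

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

Each lower bound exhibits two populations that are hard to distinguish and whose prevalences differ by more than $2\varepsilon$. It therefore also limits tests that compare two groups. Since $\varepsilon$ may be close to $1/2$, the same orders are needed merely to tell a prevalence below 2% from one above 98%.

Theorem 1 also locates the point at which moderate cohorts become sufficient. As $\kappa\to0$, $N_m$ is bounded by a power of $1/\kappa$ if and only if $m\kappa^2\log(1/\kappa)$ stays bounded away from zero.

### Dependence on the number of regions

**Theorem 2.** *Fix $K\ge4$ and $0<\varepsilon<1/2$.*

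*(a) Suppose that every pair of regions obeys the gap condition. Suppose also that all subjects' networks are subgraphs of one unknown graph of maximum degree $d\ge1$. Then, for any $m$ and an absolute constant $C_0$,*
$$C_0\,d\,(\log p)\,N_m(2d+2,\kappa,\varepsilon/3)$$
*subjects suffice to estimate all prevalences within $\varepsilon$, with probability at least $1-1/p$.*

*(b) Without a common graph, there are $c,C,\kappa_0>0$, depending only on $K$ and $\varepsilon$, such that for $\kappa\le\kappa_0$ and $p\ge\kappa^{-2}$,*
$$N_m\ge p^{\,c/\kappa}\quad\text{if } m\le c\kappa^{-1}\log p,$$
$$N_m\le p^{\,C\kappa^{-1}\log(1/\kappa)}\quad\text{if } m\ge C\kappa^{-1}\log(1/\kappa).$$

The proof is in Appendix C. Both conditions on $m$ in part (b) can hold together once $p$ exceeds a fixed power of $1/\kappa$. In that range, the exponent of $p$ is determined up to a factor $\log(1/\kappa)$.

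All lower bounds in both theorems use populations in which every pair of regions obeys the gap condition.

## Discussion

We have quantified what repeated scans contribute to learning individual connectivity in a heterogeneous population.

*Value of a repeated scan:* A second scan reduces the cost from doubly to singly exponential in a power of $1/\kappa$. A third scan lowers that power from two to one, apart from a logarithm. Further scans, up to about $1/\kappa$, improve $\log N_m$ by at most a logarithmic factor. The two-scan regime is caused by the unknown means: if all means were known to be zero, Case 3 would apply with two scans.

*Value of shared anatomy:* A common graph of bounded degree permits far fewer subjects than regions when $p$ is large, even though no individual network can be recovered. Sparsity of each individual network does not have this effect. For fixed $\kappa$, the networks in the lower bound of Theorem 2(b) have boundedly many arcs.

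*Clinical relevance:* The results do not question SICE as a description of across-subject covariance. They show that reading such data as evidence about individuals requires repeated scans, very large cohorts, or assumptions stronger than (1).

*Limitations and future work:* The bounds are worst-case, and the constants are not optimized for use at current cohort sizes. Scans are assumed Gaussian and independent within each subject. A factor $\log(1/\kappa)$ remains open in Theorem 1(c) and Theorem 2(b). We also do not determine the exponent of $p$, without a common graph, when $m$ is below order $\kappa^{-1}\log(1/\kappa)$.

## Appendix A. Proof of the upper bounds in Theorem 1

Constants in this appendix depend only on $p$, $K$ and $\varepsilon$. It suffices to find a statistic $\Psi$ of one subject's scans with $|E_\theta\Psi-h(\theta)|\le\varepsilon/2$ for every admissible $\theta$. Averaging over subjects and applying Chebyshev's inequality then gives
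$$N_m\le1+16\varepsilon^{-2}\sup_\theta E_\theta\Psi^2. \tag{A-1}$$

### Step One: choosing the polynomial

**Lemma 1.** *For $0<\eta<1/2$, there is a polynomial $\chi=\sum_{j\le k}c_jz^j$ with $|c_j|\le2\cdot3^k$ such that $|\chi(z)-h(\theta)|\le\eta$ whenever $\theta$ is admissible and $|z-\zeta|\le\kappa/8$. One may take $k\le e^{C/\kappa}\log(1/\eta)$ in Case 1, and $k\le C\kappa^{-1}\log(1/(\kappa\eta))$ in Cases 2 and 3.*

*Proof.* In every case $|\zeta|\le K/2$. The polynomials below satisfy $|\chi|\le2$ on $[-1,1]$. Bernstein's growth inequality then bounds them by $2(1+\sqrt2)^k$ on the unit circle, which gives the coefficient bound.

*Case 1.* Define
$$E_+=\{|z|\le K,\ \operatorname{Im}z\ge7\kappa/8\},\qquad E_-=\{|z|\le K,\ \operatorname{Im}z\le\kappa/8\}.$$
Let $\sigma$ be a complex measure on $E=E_+\cup E_-$, of norm at most one, that annihilates polynomials of degree at most $k$. Put
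$$G(z)=\frac\kappa8\int\frac{d\sigma(u)}{z-u}.$$
Then $|G|\le1$ at distance at least $\kappa/8$ from $E$. Expanding in powers of $u/z$ gives $|G|\le2^{-k}$ for $|z|\ge2K$.

Let $r=\kappa/16$. A disc of radius $4r$ centered on the line $\operatorname{Im}z=\kappa/2$ stays at distance at least $\kappa/8$ from $E$. By Hadamard's three-circles theorem, a bound $\delta\le1$ on the concentric disc of radius $r$ gives the bound $\sqrt\delta$ on the disc of radius $2r$. The center can therefore be moved by $r$ at the price of one square root.

Start at $-3K+i\kappa/2$ and make $n_0=\lceil96K/\kappa\rceil$ moves to the right. This shows that $|G|\le2^{-k/2^{n_0}}$ on the bottom side of the rectangle $\{|\operatorname{Re}z|\le3K,\ \kappa/2\le\operatorname{Im}z\le3K\}$. The same bound holds on its other sides, where $|z|\ge2K$. Integrating around the rectangle gives
$$|\sigma(E_+)|\le(24K/\kappa)\,2^{-k/2^{n_0}}.$$
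For a degree $k$ of the stated size, this is at most $\eta/2$. By the Hahn–Banach theorem, some polynomial $\chi_+$ of degree at most $k$ is within $\eta/2$ of the indicator of $E_+$ on $E$. Take $\chi(z)=\chi_+(z)+\chi_+(-z)$.

*Cases 2 and 3.* Let $\Phi$ be the entire extension of the standard normal distribution function. Set
$$F(z)=\Phi\big(\lambda(z-\kappa/2)\big)+\Phi\big(\lambda(-z-\kappa/2)\big),\qquad \lambda^2=16\kappa^{-2}\log(4/\eta).$$
Integration along horizontal lines gives $|\Phi(a+ib)|\le e^{b^2/2}\Phi(a)$ and $|1-\Phi(a+ib)|\le e^{b^2/2}\Phi(-a)$. When $|z-\zeta|\le\kappa/8$, both arguments of $\Phi$ have $|a|\ge3\lambda\kappa/8$ and $|b|\le\lambda\kappa/8$. Hence $|F(z)-h|\le\eta/2$. Also $0\le F\le1$ on the real line.

Let $\mathcal E_t$ be the filled ellipse with foci $\pm K$ and semi-minor axis $K\sinh t$. On $\mathcal E_{2\kappa}$ we have $|F|\le M_0:=2(4/\eta)^{128K^2}$. The $j$th Chebyshev coefficient of $F$ on $[-K,K]$ is therefore at most $2M_0e^{-2\kappa j}$ in magnitude (Trefethen, 2013, Theorem 8.1).

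On $\mathcal E_\kappa$, the $j$th Chebyshev polynomial is bounded by $e^{\kappa j}$. Truncation at degree $k$ thus has error at most $2M_0e^{-\kappa k}/\kappa$ there. This ellipse contains $[-1,1]$ and all the required discs, and the stated degree makes the error at most $\eta/2$. ∎

### Step Two: filtering the density

By (2), Lemma 1 and Cauchy's estimates,
$$T\varphi=h\varphi+\varphi\sum_{r\ge0}a_r\ell^{2r},\qquad |a_r|\le\eta\,\frac{(8/\kappa)^r}{r!}. \tag{A-2}$$
Choose a ball $B$ that has probability at least $1-\varepsilon/16$ under every admissible $\varphi$. On $B$ we have $|\ell|\le C$.

In Cases 1 and 2, define $\Lambda\varphi=\int_BT\varphi$. Equation (A-2) gives
$$|\Lambda\varphi-h|\le\varepsilon/16+\eta e^{C/\kappa}.$$
We take $\eta=(\varepsilon/8)e^{-C/\kappa}$.

In Case 3, let $\mathcal T_J$ denote the Taylor polynomial of degree $J$ at the origin. By compactness of the parameter set, we can choose $J$, independently of $\kappa$, such that $|\int_B\mathcal T_J\varphi-1|\le\varepsilon/8$ for every $\varphi$. Define $\Lambda\varphi=\int_B\mathcal T_J(T\varphi)$. Since $\ell(0)=0$, the terms of (A-2) with $2r>J$ contribute nothing. Thus
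$$|\Lambda\varphi-h|\le\varepsilon/8+C\eta\kappa^{-J}.$$
We take $\eta$ to be a small constant multiple of $\kappa^J$.

In all three cases we now have $|\Lambda\varphi-h|\le\varepsilon/4$. The respective degrees satisfy
$$k\le e^{C/\kappa},\qquad k\le C\kappa^{-2},\qquad k\le C\kappa^{-1}\log(1/\kappa). \tag{A-3}$$

### Step Three: turning the filter into a statistic

Let $Y$ be the Gaussian vector in the table, and let $\hat\varphi(\xi)=Ee^{i\xi\cdot Y}$. Fourier inversion gives
$$\Lambda\varphi=\int w(\xi)\tau(\xi)\hat\varphi(\xi)\,d\xi,\qquad \tau(\xi)=\sum_{j\le k}c_j\frac{j!}{(2j)!}(-iv\cdot\xi)^{2j}.$$
Here $w(\xi)=(2\pi)^{-q}\int_Be^{-i\xi\cdot x}dx$, with the exponential replaced by its Taylor polynomial of degree $J$ in Case 3. In each case $|w|$ is bounded by a fixed polynomial in $|\xi|$. Since $|v|^2=2$ and $j!/(2j)!\le1/j!$,
$$|\tau(\xi)|\le2(24K)^ke^{|\xi|^2/(4K)},\qquad |\hat\varphi(\xi)|\le e^{-|\xi|^2/(2K)}.$$
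For a large constant $C_1$, the region $|\xi|^2>C_1k$ therefore contributes at most $\varepsilon/4$. The statistic
$$\Psi=\operatorname{Re}\int_{|\xi|^2\le C_1k}w(\xi)\tau(\xi)e^{i\xi\cdot Y}d\xi$$
has bias at most $\varepsilon/2$ and satisfies $|\Psi|\le e^{Ck}$. Equations (A-1) and (A-3) prove the upper bounds in (a), (b) and (c).

### Step Four: many scans

This step combines a Fourier estimator of the kind used by Jin (2008) with the complex-noise device of Stefanski (1989). Suppose that $m\ge p+1$, which holds in (d) for small $\kappa$.

Within one subject, regress region 1 on an intercept and the other regions. The true coefficient of region 2 is $\beta=-\Theta_{12}/\Theta_{11}$, so $\beta=0$ or $|\beta|\ge\kappa/K$. Given the design, its least squares estimate satisfies
$$\hat\beta\sim N(\beta,s^2/R),\qquad s^2=1/\Theta_{11}\le K.$$
Here $R$ is the residual sum of squares of region 2 on the remaining regressors. It is distributed as $\chi^2_{m-p+1}$ times a constant that is at least $1/K$. Hence $P(R\ge c_1m)\ge1-\varepsilon/4$ for some $c_1>0$ independent of $m$.

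Project the response on a unit vector orthogonal to the design, and divide by $\sqrt R$. Given the design, the result $Z$ is $N(0,s^2/R)$ and independent of $\hat\beta$. Thus $\hat\beta+iZ$ is rotationally symmetric about $\beta$.

Let $F(z)=\sin(tz)/(tz)$ with $t=4K/(\varepsilon\kappa)$. By the mean value property, the conditional expectation of $F(\hat\beta+iZ)$ is $F(\beta)$. This equals one if $\beta=0$ and has magnitude at most $\varepsilon/4$ otherwise. Consequently,
$$\Psi=1-1_{\{R\ge c_1m\}}\operatorname{Re}F(\hat\beta+iZ)$$
has bias at most $\varepsilon/4$. Since $|F(z)|\le e^{t|\operatorname{Im}z|}$, we have $E\Psi^2\le2+4\exp(2t^2K/(c_1m))$. This proves the upper bound in (d). ∎

## Appendix B. Proof of the lower bounds in Theorem 1

Fix $\varepsilon_1\in(\varepsilon,1/2)$. Regions $3,\dots,p$ will be independent standard normal variables and can be ignored. Put $\gamma=2\kappa$ and $r_0=1/16$. We use subjects with
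$$\Sigma=I+\begin{pmatrix}s_1&x\\x&s_2\end{pmatrix},\qquad |\mu_j|,|s_j|\le r_0,\qquad x=0\ \text{ or }\ \gamma\le|x|\le r_0. \tag{B-1}$$
They are admissible because $\Theta_{12}=-x/\det\Sigma$ and $\det\Sigma\le2$.

### Step One: reduction to polynomial approximation

We use the duality between polynomial approximation and moment matching (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2019). Call $g$ a *moment polynomial of order $k$* if $g(\theta)=E_\theta P$ for a real polynomial $P$ of degree at most $2k$ in the $m$ scans. Such a function has degree at most $k$ in $(s_1,s_2,x)$.

Let $f_\theta$ be the density of the $m$ scans, and let $f_0$ be the standard normal density. Let $\theta^*$ have mean $2\mu$ and covariance $I+4(\Sigma-I)$.

**Lemma 2.** *Let $\mathcal K$ be a compact subset of (B-1), and put $M=\sup_{\mathcal K}\|f_{\theta^*}/f_0\|_{L^2(f_0)}$. If no moment polynomial of order $k$ is uniformly within $\varepsilon_1$ of $h$ on $\mathcal K$, then $N_m\ge4^k/(2M)$.*

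*Proof.* The function $h$ is continuous on $\mathcal K$. By the Hahn–Banach theorem, there is a signed measure $\sigma$ of norm one that annihilates the moment polynomials and has $\int h\,d\sigma\ge\varepsilon_1$. It annihilates constants, so $\pi_\pm=2\sigma_\pm$ are populations. Their prevalences differ by at least $2\varepsilon_1$.

Write $f_\theta/f_0=\sum_jU_j(\theta)$, where $U_j$ is the Hermite component of degree $j$. For one scan,
$$E_\theta e^{\lambda\cdot X-|\lambda|^2/2}=e^{\lambda\cdot\mu+\lambda^T(\Sigma-I)\lambda/2}.$$
Taking products over scans shows that $U_j(\theta^*)=2^jU_j(\theta)$. The components with $j\le2k$ integrate to zero under $\sigma$, and the remaining sum has $L^2(f_0)$ norm at most $4^{-k}M$.

The laws of one subject's data under $\pi_\pm$ are therefore within $4^{-k}M$ in total variation. A successful estimator requires distance at least $1/2$ between the laws for $n$ subjects. Hence $n4^{-k}M\ge1/2$. ∎

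The covariance eigenvalues of $\theta^*$ lie in $[1/2,3/2]$. Thus $M$ is bounded by an absolute constant when $m\le2$.

We also need a growth bound. Suppose that $\gamma\le r/2$, and that a polynomial $Q$ of degree at most $k$ satisfies $|Q|\le1$ on $\{\gamma\le|x|\le r\}$. Then
$$|Q(z)|\le e^{6\gamma k/r}\quad\text{for complex }|z|\le5\gamma. \tag{B-2}$$

Indeed, the Bernstein–Walsh inequality bounds $|Q|$ by $e^{kG}$, where $G$ is the Green function of the two intervals with pole at infinity (Ransford, 1995). Write
$$\frac{2z^2-r^2-\gamma^2}{r^2-\gamma^2}=-\cosh(t+i\vartheta),\qquad t\ge0.$$
Then $G(z)=t/2$, and
$$\frac{t^2}2\le|\cosh(t+i\vartheta)-1|=\frac{2|z^2-\gamma^2|}{r^2-\gamma^2}\le\frac{52\gamma^2}{r^2-\gamma^2}.$$
Hence $G(z)\le6\gamma/r$.

In each remaining step, we suppose that a moment polynomial $g$ is within $\varepsilon_1$ of $h$ and derive a contradiction.

### Step Two: any number of scans

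Take $\mu=0$, $s_1=s_2=0$ and $|x|\le r$, where $2\gamma\le r\le r_0$. Applying (B-2) to $g-1$ gives
$$1\le|g(0)|+|g(0)-1|\le\varepsilon_1(1+e^{6\gamma k/r}).$$
This is false for $k=\lfloor c_1r/\kappa\rfloor$, with $c_1>0$ small.

A Gaussian integral gives $M=(1-16r^2)^{-m/2}\le e^{9mr^2}$. Choose $r=\min\{r_0,\,c_1/(9m\kappa)\}$, so that $9mr^2\le c_1r/\kappa$. Lemma 2 yields
$$\log N_m\ge(\log4-1)\,c_1r/\kappa-\log8.$$
If this choice has $r<2\gamma$, then $r/\kappa<4$ and the desired bound is trivial. The lower bounds in (c) and (d) follow.

### Step Three: two scans

We use the whole set (B-1). After an orthogonal change of the two scans, their characteristic function is
$$\exp\big(i\sqrt2\,\mu\cdot\alpha-\tfrac12\alpha^T\Sigma\alpha-\tfrac12\beta^T\Sigma\beta\big).$$
Define the commuting operators
$$Y=\tfrac12\partial_{\mu_1}\partial_{\mu_2},\qquad A_j=2\partial_{s_j}-\tfrac12\partial_{\mu_j}^2 .$$
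On the characteristic function, $\partial_x-Y$ acts as multiplication by $-\beta_1\beta_2$, and $A_j$ acts as multiplication by $-\beta_j^2$. Differentiating at $\alpha=\beta=0$ shows that every moment polynomial satisfies
$$(\partial_x-Y)^2g=A_1A_2\,g. \tag{B-3}$$
Identities of this type also govern rates in finite Gaussian mixtures (Ho and Nguyen, 2015).

Let $E_J(z)=\sum_{j\le J}z^j/j!$. For $b=\pm\gamma$ and $0\le t\le1$, put
$$H_b(t)=\big[E_J\big((1-t)b\partial_x-bY\big)g\big]_{x=tb}.$$
Direct differentiation gives
$$H_b'(t)=\frac1{J!}\big[b\partial_x\big((1-t)b\partial_x-bY\big)^Jg\big]_{x=tb}. \tag{B-4}$$
At $t=0$, the odd powers cancel when we average over the two signs. By (B-3),
$$\frac{H_\gamma(0)+H_{-\gamma}(0)}2=\sum_{2j\le J}\frac{\gamma^{2j}}{(2j)!}\big[(A_1A_2)^jg\big]_{x=0}. \tag{B-5}$$

We now average over the nuisance parameters. Let $\psi$ be the convolution of $2J$ uniform densities on $[-r_0/(2J),r_0/(2J)]$, where $J\ge2$. It is supported on $[-r_0,r_0]$. For an absolute constant $C_2\ge1$,
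$$\|\psi^{(j)}\|_1\le(C_2Jj)^{j/2},\qquad1\le j\le J. \tag{B-6}$$

To see this, divide the factors into $j$ blocks, each with at least $J/j$ factors, and differentiate each block once. A block is log-concave, so its maximum is at most the reciprocal of its standard deviation, which is $O(\sqrt{Jj})$. The $L^1$ norm of its derivative is twice its maximum.

Write $\langle u\rangle$ for the integral of $u$ against $\psi(\mu_1)\psi(\mu_2)\psi(s_1)\psi(s_2)$. Put $\delta=3eC_2\gamma J$. Integration by parts and (B-6) give the bound $(C_2Jj)^j$ for $Y^j$, and $(6C_2Jj)^j$ for each $A_l^j$. Using $j^j\le e^jj!$, we obtain
$$\frac{|\langle(\gamma Y)^ju\rangle|}{j!}\le\delta^j\sup|u|,\qquad \frac{\gamma^{2j}|\langle(A_1A_2)^ju\rangle|}{(2j)!}\le\delta^{2j}\sup|u|, \tag{B-7}$$
for $j\le J$ and $2j\le J$, respectively.

Choose $J=\lfloor c_2/\kappa\rfloor$, with $c_2$ so small that $\delta\le\delta_0$, where the constant $\delta_0\le1/4$ satisfies $2\varepsilon_1/(1-\delta_0)<1$. Choose $k=\lfloor J/(96\gamma)\rfloor$.

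Apply (B-7) to $g-1$ at $x=\pm\gamma$, and to $g$ at $x=0$ through (B-5). This gives
$$|\langle H_b(1)\rangle-1|\le\frac{\varepsilon_1}{1-\delta_0},\qquad \Big|\Big\langle\frac{H_\gamma(0)+H_{-\gamma}(0)}2\Big\rangle\Big|\le\frac{\varepsilon_1}{1-\delta_0}. \tag{B-8}$$

On the other hand, (B-2) gives $|g-1|\le e^{96\gamma k}\le e^J$ for complex $|x|\le5\gamma$. Cauchy's estimates on discs of radius $4\gamma$ then give
$$|(\gamma\partial_x)^lg|\le l!\,4^{-l}e^J\qquad(l\ge1,\ |x|\le\gamma).$$
Expanding (B-4) by the binomial theorem and using (B-7),
$$|\langle H_b'(t)\rangle|\le e^J\sum_{j=0}^J\delta^j(J-j+1)4^{-(J-j+1)}\le(J+1)^2(e/4)^J.$$
This tends to zero with $\kappa$. Together with (B-8), it implies $1\le2\varepsilon_1/(1-\delta_0)+o(1)$, a contradiction. Since $k$ is of order $\kappa^{-2}$, Lemma 2 proves the lower bound in (b).

### Step Four: one scan

Take $\mu=0$, $s_1=t+y$ and $s_2=t-y$, with $|t|,|y|\le a:=1/32$. The characteristic function shows that every moment polynomial satisfies the wave equation
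$$g_{tt}=g_{yy}+g_{xx}.$$
The argument below is a quantitative limit on continuation for this equation, in the spirit of John (1960).

Let $S$ be uniform on the unit sphere of $\mathbb R^3$. The spherical mean of a polynomial at radius $r$ is given by the operator $\sum_jr^{2j}\Delta^j/(2j+1)!$. Consequently,
$$\frac1{2r}\int_{-r}^rg(0,y,x)\,dx=\sum_j\frac{r^{2j}(\partial_t^2-\partial_y^2)^jg(0,y,0)}{(2j+1)!}=E\,g(rS_1,y+irS_2,0). \tag{B-9}$$

Fix a large constant $L\ge2$, and put $\omega=L^2\gamma$. Define
$$b(y)=e^{-\cosh(y/\omega)},\qquad \bar b(y)=e^{-\cos(1/L)\cosh(y/\omega)}.$$
Then $|b(y+is)|\le\bar b(y)$ for real $y$ and $|s|\le L\gamma$.

Let $V(y)=1$ for $|y|\le a$, and $V(y)=(2|y|/a)^k$ otherwise. By Chebyshev's growth inequality, the following hold for all real $y$:

- $|g(t,y,0)|\le\varepsilon_1V(y)$ when $|t|\le a$;
- $|g(0,y,x)-1|\le\varepsilon_1V(y)$ when $\gamma\le|x|\le r_0$.

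Assume that $\kappa$ is small enough that $L\gamma\le a$. Multiply (B-9) by $b(y)$, integrate, and shift the contour by $-irS_2$. For $r\le L\gamma$, the result has magnitude at most $\varepsilon_1\int\bar bV$.

The average over $\gamma\le|x|\le L\gamma$ is a combination of the averages in (B-9) at radii $L\gamma$ and $\gamma$. The coefficients are $L/(L-1)$ and $-1/(L-1)$. It follows that
$$\int b\le\varepsilon_1\int bV+\varepsilon_1\frac{L+1}{L-1}\int\bar bV. \tag{B-10}$$

Put $A=\cosh(a/\omega)$ and $k=\lfloor A/4\rfloor$. For small $\kappa$ and $|y|=ua$ with $u\ge1$, we have $\cosh(y/\omega)\ge uA$ and $V(y)\le e^{uk}$. Hence $\bar b(y)V(y)\le e^{-uA/4}$. The contribution of $|y|>a$ to the right side of (B-10) is therefore $o(\omega)$.

Since $\int b$ is a constant multiple of $\omega$, division gives
$$1\le\varepsilon_1\Big(1+\frac{L+1}{L-1}\cdot\frac{\int\bar b}{\int b}\Big)+o(1).$$
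The ratio of integrals depends only on $L$ and tends to one as $L\to\infty$. Since $\varepsilon_1<1/2$, a sufficiently large $L$ gives a contradiction. Here $k\ge e^{c/\kappa}$, so Lemma 2 proves the lower bound in (a). ∎

## Appendix C. Proof of Theorem 2

### Step One: a common graph

Fix a pair $(i,j)$. Let $U_*$ consist of $i$, $j$ and the neighbors of $i$ in the common graph. For $U\supseteq U_*$, the Schur complement formula shows that the marginal IC matrix of the regions in $U$ has $(i,j)$ entry $\Theta_{ij}$. The bounds on means and eigenvalues pass to marginals. These marginals are therefore admissible and have the same prevalence.

For every $U\supseteq\{i,j\}$ of size at most $2d+2$, run the estimator defining $N_m(2d+2,\kappa,\varepsilon/3)$, padding with independent normal coordinates if necessary. Let $\hat\rho_U$ be the median over $\lceil8(2d+3)\log p\rceil$ independent batches of subjects. There are at most $p^{2d+2}$ choices of pair and set. By Hoeffding's inequality, with probability at least $1-1/p$, all estimates with $U\supseteq U_*$ have error at most $\varepsilon/3$.

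We select a set by the comparison principle of Lepski (1990). Among sets containing $i,j$ and having size at most $d+2$, choose $\hat U$ to minimize
$$\max_{U'}|\hat\rho_{U\cup U'}-\hat\rho_U|,$$
where $U'$ ranges over the same sets. The criterion is at most $2\varepsilon/3$ at $U_*$, and hence also at $\hat U$. Taking $U'=U_*$ gives $|\hat\rho_{\hat U}-\rho|\le\varepsilon$. This proves (a).

### Step Two: the lower bound without a common graph

Let $D=2\lfloor1/(16\kappa)\rfloor$, and fix $\varepsilon_1\in(\varepsilon,1/2)$.

Paturi (1992) proved that approximating a non-constant symmetric Boolean function on $D$ bits within $1/3$ requires degree of order $\sqrt{D(D-\Gamma)}$. Here $\Gamma$ is the least value of $|2j-D+1|$ such that the function changes between weights $j$ and $j+1$. For $1\{\sum_ls_l\ne0\}$ on $\{\pm1\}^D$, we have $\Gamma=1$.

Composition with a fixed univariate polynomial reduces error $\varepsilon_1$ to $1/3$. Thus no polynomial of degree at most $t=\lfloor c_3/\kappa\rfloor$ achieves error $\varepsilon_1$, for a small $c_3>0$.

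By duality, as in Lemma 2 (see also Bogdanov et al., 2016), there are two laws for $s$ with the following properties. They agree on every set of at most $t$ coordinates, and their probabilities of $\sum_ls_l\neq0$ differ by at least $2\varepsilon_1$. Denote their expectations by $E_+$ and $E_-$.

Among regions $3,\dots,p$, form $D$ disjoint groups of size $M_1=\lfloor(p-2)/D\rfloor\ge\sqrt p$. Each subject draws $s$ and independently chooses one region $k_l$ uniformly from each group $l$. Each scan is generated from a standard normal vector $Z$ by
$$X_{k_l}=\sqrt\kappa\,(X_1+s_lX_2)+Z_{k_l},\qquad X_j=Z_j\ \text{ for all other }j.$$
The IC matrix is $(I-W)^T(I-W)$, where $\|W\|^2\le2D\kappa\le1/4$. Its eigenvalues therefore lie in $[1/4,9/4]$. Moreover, $\Theta_{12}=\kappa\sum_ls_l$, and every other off-diagonal entry is $0$ or $\pm\sqrt\kappa$. The two resulting populations are admissible, and their prevalences differ by at least $2\varepsilon_1$.

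Work under the standard normal law, and condition on the scans $x_1,x_2\in\mathbb R^m$ of regions 1 and 2. Given $s$, the likelihood ratio is $\prod_l(1+Y_l(s_l))$. Here $1+Y_l(s_l)$ is the average of the $M_1$ single-region likelihood ratios in group $l$. Different groups are conditionally independent, and
$$E[Y_l(s_l)\mid x_1,x_2]=0,\qquad E[Y_l(s_l)^2\mid x_1,x_2]\le V/M_1,\qquad V=e^{2\kappa(|x_1|^2+|x_2|^2)}.$$

The difference between the two mixture likelihood ratios is
$$\sum_{I\subseteq\{1,\dots,D\},\ |I|>t}(E_+-E_-)\prod_{l\in I}Y_l(s_l),$$
because the terms with $|I|\le t$ cancel. The remaining terms are orthogonal. For $j\le D$, we have $EV^j=(1-4\kappa j)^{-m}\le2^m$. The squared $L^2$ norm of the difference is thus at most $4\cdot2^{D+m}M_1^{-t-1}$.

The total variation distance for one subject is consequently at most $2^{(D+m)/2}p^{-(t+1)/4}$. Therefore
$$N_m\ge\tfrac12\,2^{-(D+m)/2}p^{(t+1)/4}.$$
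This is at least $p^{c/\kappa}$ when $m\le c\kappa^{-1}\log p$, $p\ge\kappa^{-2}$, and $c$ and $\kappa$ are small.

### Step Three: the upper bound without a common graph

Put $Q(\Sigma)=K^{-1}\sum_{j=0}^l(I-\Sigma/K)^j$. Then
$$\|Q(\Sigma)-\Theta\|\le K(1-K^{-2})^{l+1}\le\kappa/4$$
for some $l=O(\log(1/\kappa))$.

Take the piecewise linear function that equals zero for $|z|\le\kappa/4$, equals one for $|z|\ge3\kappa/4$, and interpolates in between. By Jackson's theorem, a polynomial $\chi$ of degree $k=O(1/\kappa)$ approximates it within $\varepsilon/2$ on $[-K,K]$. As in Lemma 1, the coefficients of $\chi$ are bounded by $2\cdot3^k$.

Thus $\chi(Q(\Sigma)_{12})$ is within $\varepsilon/2$ of $h$. It is a polynomial in the entries of $\Sigma$, of degree at most $L=kl=O(\kappa^{-1}\log(1/\kappa))$. The sum of its absolute coefficients is at most $p^{CL}$.

When $m\ge L+1$, orthonormal contrasts of the scans give $L$ independent vectors $Y^1,\dots,Y^L\sim N(0,\Sigma)$. Each monomial $\prod_r\Sigma_{a_rb_r}$ has the unbiased estimator $\prod_rY^r_{a_r}Y^r_{b_r}$, whose $L^2$ norm is at most $(\sqrt3K)^L$. Combining these estimators gives a statistic with bias at most $\varepsilon/2$ and second moment at most $p^{C'L}$. Equation (A-1) completes the proof. ∎

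## References

Anandkumar, A., Hsu, D., Huang, F., Kakade, S.M., 2012. Learning mixtures of tree graphical models. Advances in Neural Information Processing Systems 25.

Aragam, B., Tai, W.M., 2023. Tight bounds on the hardness of learning simple nonparametric mixtures. Conference on Learning Theory. arXiv:2203.15150.

Bogdanov, A., Ishai, Y., Viola, E., Williamson, C., 2016. Bounded indistinguishability and the complexity of recovering secrets. Proceedings of CRYPTO.

Cai, T.T., Low, M.G., 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Stat. 39, 1012–1041.

Ho, N., Nguyen, X., 2015. Identifiability and optimal rates of convergence for parameters of multiple types in finite mixtures. arXiv:1501.02497.

Huang, S., Li, J., Sun, L., Ye, J., Fleisher, A., Wu, T., Chen, K., Reiman, E., 2010. Learning brain connectivity of Alzheimer's disease by sparse inverse covariance estimation. NeuroImage 50, 935–949.

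Jamadar, S.D., et al., 2021. Metabolic and hemodynamic resting-state connectivity of the human brain: a high-temporal resolution simultaneous BOLD-fMRI and FDG-fPET multimodality study. Cereb. Cortex 31, 2855–2867.

Jin, J., 2008. Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. J. R. Stat. Soc. Ser. B 70, 461–493.

John, F., 1960. Continuous dependence on data for solutions of partial differential equations with a prescribed bound. Commun. Pure Appl. Math. 13, 551–585.

Lepski, O., 1990. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35, 454–466.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probab. Theory Relat. Fields 113, 221–253.

Misra, S., Vuffray, M., Lokhov, A.Y., 2020. Information theoretic optimal learning of Gaussian graphical models. Conference on Learning Theory. arXiv:1703.04886.

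Nguyen, N.N., Nguyen, X., 2026. Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.

Paturi, R., 1992. On the degree of polynomials that approximate symmetric Boolean functions. Proceedings of STOC, 468–474.

Ransford, T., 1995. Potential Theory in the Complex Plane. Cambridge University Press.

Sala, A., Lizarraga, A., Ripp, I., Cumming, P., Yakushev, I., 2022. Static versus functional PET: making sense of metabolic connectivity. Cereb. Cortex 32, 1125–1129.

Stefanski, L.A., 1989. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Commun. Stat. Theory Methods 18, 4335–4358.

Teicher, H., 1960. On the mixture of distributions. Ann. Math. Stat. 31, 55–73.

Teicher, H., 1963. Identifiability of finite mixtures. Ann. Math. Stat. 34, 1265–1269.

Tian, K., Kong, W., Valiant, G., 2017. Learning populations of parameters. Advances in Neural Information Processing Systems 30.

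Tikhonov, A., 1935. Théorèmes d'unicité pour l'équation de la chaleur. Mat. Sb. 42, 199–216.

Trefethen, L.N., 2013. Approximation Theory and Approximation Practice. SIAM.

Wu, Y., Yang, P., 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Stat. 47, 857–883.
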